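# A Sharp Threshold for Modern Portfolio Theory with Randomly Drawn Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hellum, Jensen, Kelly, and Malamud (2026) draw $N$ assets at random from a universe of $M$ and find that Modern Portfolio Theory (MPT) performs well when $N$ exceeds the number of observations $T$. We determine how far good performance can be guaranteed without a model of the covariance matrix, when $N$, $M$, and $T$ grow in proportion. For a long-only investor, the limit is the *harmonic mean* of $T$ and $M$. Below it, the sample minimum variance portfolio is within a constant factor of the best long-only portfolio of the drawn assets. This holds for every nonsingular covariance matrix, provided returns are serially uncorrelated and standardized portfolio returns have bounded conditional densities. Above it, even in Gaussian markets, every portfolio rule loses a worst-case factor of at least the order of the condition number, a guarantee that $1/N$ already achieves. Any fixed positive allowance for short positions lowers the limit to $N=T$.

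## 1 Introduction

Markowitz (1952) tells an investor who knows the mean $\mu$ and covariance matrix $\Sigma$ of returns how to choose from a set $W$ of permitted portfolios. The efficient portfolio and the minimum variance portfolio (MVP) solve

$$\max_{w\in W}\ w'\mu-\tfrac12 w'\Sigma w\qquad\text{and}\qquad \min_{w\in W,\ \iota'w=1}\ w'\Sigma w, \tag{1}$$

where $\iota$ is a vector of ones. In practice, the investor uses moments estimated from $T$ observations. The difficulty of the problem is usually measured by its complexity, $c=N/T$.

Hellum et al. (2026), henceforth HJKM, draw $N$ assets at random from a universe of $M$. They find that out-of-sample performance collapses near $c=1$ and then recovers, and that a no-shorting constraint postpones the collapse. Their theory covers unconstrained portfolios. It assumes that subsets of the universe have the same limiting spectrum as the whole.

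We ask how far such results can be extended without restricting the cross-section. For which $N$ can an investor be assured of coming within a constant factor of the best permitted portfolio of the drawn assets? We give four answers, all for $N$, $M$, and $T$ growing in proportion.

First, long-only MPT has such a guarantee beyond $c=1$. It holds whenever, in the limit,

$$\frac NT+\frac NM<2,\qquad\text{that is,}\qquad N<\frac{2TM}{T+M}. \tag{2}$$

No shrinkage is needed, and the constant does not depend on $\Sigma$. Returns must have constant means and covariances, no serial correlation, and bounded conditional densities after standardization. They may have heavy tails and time-varying volatility. The Sharpe ratio has a similar guarantee, with an additive loss.

Second, no method can improve on (2). Beyond it, we construct Gaussian markets with condition number at most $\kappa$ in which every rule's variance exceeds the long-only optimum by a factor of at least order $\kappa$. The rule may know $\mu$, sell short, and trade all $M$ assets.

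Third, the worst-case loss of every rule diverges as $N$ approaches the threshold from below. We bound the best achievable loss explicitly on both sides for Gaussian returns.

Fourth, the threshold depends on the form of the constraint. If a fixed fraction of the assets can be shorted, it moves continuously toward $c=1$. If every asset can be shorted subject to a cap on total short positions, it equals $c=1$ however small the positive cap.

Why the harmonic mean? Picture the assets on a line, arranged so that odd and even assets hedge each other. A drawn asset supplies a new long-only hedge when its distance from the previous drawn asset is odd. This happens with probability about $1/(2-N/M)$, so the drawn assets can hedge about $N/(2-N/M)$ factors. Once this number exceeds $T$, the sample cannot reveal all the factors that could be hedged. The Upper Bound Theorem for polytopes implies that no other arrangement is asymptotically worse.

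### 1.1 Literature Review

Jagannathan and Ma (2003) show that short-sale constraints stabilize estimated portfolios. Fan et al. (2012) bound the resulting excess variance by a multiple of the largest entrywise error in the covariance estimate. That error is typically of order $\sqrt{\log N/T}$, so their bound gives no constant-factor guarantee when the optimal variance is of order $1/N$. Slawski and Hein (2013) and Meinshausen (2013) analyze sign-constrained regression under conditions on the design.

The closest work is Kondor et al. (2017). Using the replica method, they locate the long-only transition at $c=2$ for independent Gaussian assets. Prüser et al. (2021) connect this transition to the classical problem, solved by Wendel (1962), of when symmetric random points surround the origin. Wagner and Welzl (2001) show that Wendel's probability is an upper bound for all absolutely continuous distributions, as a continuous analogue of McMullen's (1970) Upper Bound Theorem. Our counting step is the classical finite form of that idea, and our example starts from the alternating moment curve, the Gale dual of the cyclic polytope.

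These geometric results describe when a portfolio with exactly zero sample variance exists. They do not bound out-of-sample risk, and they do not limit what other rules can do. Our contribution is to establish both conclusions at the same threshold.

For unconstrained portfolios, El Karoui (2013) studies realized risk when $c<1$, and Chang et al. (2026) study the recovery for $c>1$ with a fixed number of factors. Mourtada (2022) shows that minimax regression risk is infinite when regressors outnumber observations. He also bounds the smallest sample eigenvalue under a small-ball condition. We borrow the smoothing idea from that literature, along with the standard Bayesian route to lower bounds.

Sharp singular value bounds over cones are known for Gaussian matrices (Gordon, 1988) and for matrices with independent entries (Oymak and Tropp, 2018). Our returns need not have either form. The step that handles them is a sparsification result, Proposition 2.

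## 2 New Facts About Randomly Drawn Assets

### 2.1 Setting and Methods

The universe is $\{1,\dots,M\}$, and a fixed subset $H$ of it may be shorted. The investor receives a uniformly random set $S$ of $N$ assets, independent of returns. The permitted portfolios form the cone

$$W=\{w\in\mathbb R^M:\ w_i=0\text{ for }i\notin S,\quad w_i\ge0\text{ for }i\notin H\}.$$

Throughout, $T\to\infty$ with

$$N/T\to c\in(0,\infty),\qquad N/M\to q\in(0,1],\qquad |H|/M\to\varphi\in[0,1].$$

We define the *effective complexity* as

$$r=c\left(\varphi+\frac{1-\varphi}{2-q}\right). \tag{3}$$

An unconstrained investor has $r=c$. A long-only investor has $r=c/(2-q)$, and $r<1$ is then condition (2).

Write $\sigma(w)=(w'\Sigma w)^{1/2}$ and $SR(w)=\mu'w/\sigma(w)$, with $SR(0)=0$. The benchmarks are

$$v^*=\min_{w\in W,\ \iota'w=1}\sigma^2(w),\qquad \theta^*=\max_{w\in W}SR(w).$$

Hats denote sample quantities, and the sample covariance matrix has divisor $T$. The portfolios $\hat w^{\rm eff}$ and $\hat w^{\rm mvp}$ are any solutions of (1) with sample moments.

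A *rule* is any measurable, possibly randomized, map from $S$ and the $T$ returns on all $M$ assets to a portfolio $\tilde w\in\mathbb R^M$. It need not respect $W$. It is *fully invested* if $\iota'\tilde w=1$.

### 2.2 The Role of Random Sampling

Let $\Pi_{\mathcal C}$ denote projection onto a closed convex cone $\mathcal C$. The statistical dimension of $\mathcal C$ is $\delta(\mathcal C)=E\|\Pi_{\mathcal C}g\|^2$, where $g$ is standard normal (Amelunxen et al., 2014). A cone with $N$ generators can have statistical dimension close to $N$. Random sampling limits this, whatever the generators are.

**Proposition 1 (Effective Dimension).** *For every $\varepsilon>0$,*

$$\sup_X\ P\big(\delta(XW)>(r+\varepsilon)T\big)\to0,$$

*where the supremum is over all nonrandom matrices $X$ with $M$ columns.*

### 2.3 The Role of Sparsity

Statistical dimension is defined through Gaussian noise, but it has a deterministic consequence. It limits how many assets are needed to make risk small.

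**Proposition 2 (Sparsification).** *Let $X$ be a $T\times p$ matrix, $\delta=\delta(X\mathbb R^p_+)$, $\varepsilon\in(0,1]$, and $d>0$. Let $\ell$ be a linear functional. Suppose that $w\ge0$, $\ell(w)=1$, and $\|Xw\|\le d$. Then some $v\ge0$ with at most $\delta+2\varepsilon T+1$ nonzero entries satisfies*

$$\ell(v)=1,\qquad \|Xv\|\le4\varepsilon^{-3/2}d.$$

We apply both propositions to the realized sample. If a permitted portfolio looks far safer than it is, then so does a portfolio of about $rT$ assets. When $r<1$, there are enough observations to exclude this.

## 3 Theory

**Assumption 1.** *The returns $R_1,\dots,R_T\in\mathbb R^M$ are serially uncorrelated, with common mean $\mu$ and common nonsingular covariance matrix $\Sigma$. For every $w\ne0$ and every $t$, the conditional distribution of $w'R_t/\sigma(w)$ given $R_1,\dots,R_{t-1}$ has a density bounded by $L$.*

This places no restriction on the spectrum or factor structure of $\Sigma$. It covers i.i.d. Gaussian returns and i.i.d. multivariate $t$ returns with more than two degrees of freedom. It also covers conditionally Gaussian returns with constant conditional mean whose conditional covariance is at least a fixed positive multiple of $\Sigma$.

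**Theorem 1 (MPT When $r<1$).** *Let $r<1$ and $\alpha\in(0,1)$. There is a constant $C=C(r,L,\alpha)$ such that, for all large $T$ and every market satisfying Assumption 1, the following hold with probability at least $1-\alpha$:*

$$\hat\sigma(w)\ge\sigma(w)/C\quad\text{for all }w\in W, \tag{4}$$

$$\sigma^2(\hat w^{\rm mvp})\le C\,v^*,\qquad SR(\hat w^{\rm eff})\ge\theta^*/C-C. \tag{5}$$

**Theorem 2 (Every Rule When $r>1$).** *Let $r>1$. There is a constant $C=C(c,q,\varphi)$ with the following property. For each $\kappa\ge2$, there is a sequence of random covariance matrices $\Sigma$, independent of $S$ and with eigenvalues in $[1/\kappa,1]$. Given $\Sigma$, let returns be i.i.d. Gaussian with mean $\mu=\nu\iota/\sqrt M$, for any $\nu>0$. Then:*

- *every fully invested rule satisfies, with probability tending to one,*
$$\sigma^2(\tilde w)\ge\frac{\kappa}{C}\,v^*; \tag{6}$$
- *every rule satisfies, with probability tending to one,*
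$$SR(\tilde w)\le C\nu,\qquad\text{while}\qquad\theta^*\ge\nu\sqrt\kappa/C. \tag{7}$$

The same distribution of $\Sigma$ defeats all rules. By averaging, each rule also fails along a nonrandom sequence of markets. Taking $\nu=\kappa^{-1/4}$ with $\kappa$ large shows that no rule can satisfy either inequality in (5) in all Gaussian markets.

**Theorem 3 (Gaussian Constants).** *Let $r<1$ and let returns be i.i.d. Gaussian.*

- *Uniformly in $\mu$ and nonsingular $\Sigma$,*
$$\frac{\sigma^2(\hat w^{\rm mvp})}{v^*}\le\frac1{(1-\sqrt r)^2}+o_P(1),\qquad \frac{1+SR(\hat w^{\rm eff})}{1+\theta^*}\ge1-\sqrt r-o_P(1).$$
- *For every $\varepsilon>0$, there is a sequence of random nonsingular covariance matrices under which every fully invested rule satisfies, with probability tending to one,*
$$\frac{\sigma^2(\tilde w)}{v^*}\ge\frac1{1-r}-\varepsilon.$$

**Theorem 4 (Short-Sale Allowances).** *Fix $\lambda>0$. Replace $W$ by the cone of portfolios supported on $S$ with $\sum_i\max(-w_i,0)\le\lambda\,\iota'w$. Then Theorems 1 and 2 hold with $c$ in place of $r$. The constant in Theorem 2 now depends on $(c,q,\lambda)$.*

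### 3.1 Economic Interpretation

Theorems 1, 2, and 4 locate the complexity at which a constant-factor guarantee ends.

| Constraint | Critical value of $c$ |
|---|---|
| None | $1$ |
| Long-only | $2-q$ |
| A fraction $\varphi$ of assets may be shorted | $(2-q)/(1+\varphi(1-q))$ |
| Total shorts at most $\lambda>0$ times wealth | $1$ |

A shortable asset uses up one observation. A long-only asset uses up $1/(2-q)$ of an observation, which is close to one half in a large universe. The discount needs both the constraint and the random draw, since it disappears at $q=1$. The results are asymptotic, but for a sense of scale, HJKM's $M=153$ gives harmonic means of about 22, 58, and 135 assets at $T=12$, $36$, and $120$.

The $1/N$ portfolio shows that (6) has the right order. When the eigenvalues lie in $[1/\kappa,1]$, its variance is at most $1/N$, while $v^*\ge1/(\kappa N)$. The best worst-case variance ratio is therefore of order one for $r<1$ and of order $\kappa$ for $r>1$. Above the threshold, no form of shrinkage improves the order of the guarantee that $1/N$ obtains without data.

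This does not contradict HJKM's evidence. Performance can rise with $N$ while falling behind a benchmark that rises faster, and actual markets need not be worst cases. It does show that any guarantee of near-optimality beyond the threshold must restrict the cross-section.

HJKM's spectral assumption is such a restriction. Under uniform sampling,

$$\frac{\operatorname{tr}\Sigma^2}{M}-E\,\frac{\operatorname{tr}\Sigma_S^2}{N}=\frac{M-N}{M-1}\cdot\frac1M\sum_{i\ne j}\Sigma_{ij}^2,$$

where $\Sigma_S$ is the covariance matrix of the drawn assets. For bounded $\Sigma$ and $q<1$, equal limiting spectra therefore force $\sum_{i\ne j}\Sigma_{ij}^2=o(M)$. Theorem 1 needs no such condition, and the markets in Theorem 2 are not required to satisfy it.

## 4 Conclusion

Under Assumption 1 and proportional growth, random asset selection and a short-sale ban give unregularized MPT a guarantee for every covariance matrix, up to the harmonic mean of $T$ and $M$. No rule extends that guarantee further. We do not treat the boundary $r=1$, and we do not close the gap between the two variance constants in Theorem 3. Because of their additive loss, our Sharpe ratio guarantees are informative only when $\theta^*$ is large.

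# Appendix

## A Proofs

We first record three published results.

**Lemma 1 (McMullen, 1970; in dual form, Ziegler, 1995, Chapter 8).** *A simple $d$-polytope with at most $n$ facets has $\sum_{j=0}^d\binom ji h_j$ faces of dimension $i$, where*

$$0\le h_j=h_{d-j}\le\binom{n-d-1+j}{j}.$$

**Lemma 2 (Amelunxen et al., 2014, Theorem I with $\eta=1/2$).** *If a closed convex cone $\mathcal C\subset\mathbb R^p$ has $\delta(\mathcal C)\ge k+5\sqrt p$, then a uniformly random subspace of codimension $k$ contains a nonzero point of $\mathcal C$ with probability at least $1/2$.*

**Lemma 3 (Gordon, 1988, with Gaussian concentration).** *Let $\Gamma$ be a standard Gaussian matrix, let $\mathcal A$ and $\mathcal B$ be nonempty closed sets of unit vectors, and write $\omega(\mathcal A)=E\max_{x\in\mathcal A}g'x$. Then $\min_{x\in\mathcal A}\max_{u\in\mathcal B}u'\Gamma x$ has mean at least $\omega(\mathcal B)-\omega(\mathcal A)$ and variance at most one.*

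We also use Anderson's (1955) inequality: if $Z$ is centered Gaussian and $x$ is fixed, then $\|Z+x\|$ stochastically dominates $\|Z\|$. Finally, every closed convex cone satisfies

$$\|\Pi_{\mathcal C}g\|=\max_{x\in\mathcal C,\ \|x\|\le1}g'x,\qquad \|\Pi_{\mathcal C}g\|^2=\max_{x\in\mathcal C}\big(2g'x-\|x\|^2\big). \tag{8}$$

In particular, $\delta$ is monotone under inclusion.

### A.1 Effective dimension

**Lemma 4.** *Let $1\le k<p\le n$, and let $A$ be a $k\times n$ matrix in which every $k$ columns are linearly independent. Let $I$ be a uniformly random $p$-subset of $\{1,\dots,n\}$. Then*

$$P\big(Aw=0\text{ for some nonzero }w\in\mathbb R_+^I\big)\le2P(Y\ge k+1),$$

*where $Y$ counts the elements of $I$ in a fixed set of size $\lfloor(n+k+1)/2\rfloor$.*

**Proof.** Let $\mathcal P=\{w\ge0:\iota'w=1,\ Aw=0\}$, which we may assume is nonempty. Every point of $\mathcal P$ has at least $k+1$ positive entries, so the columns in its support span $\mathbb R^k$.

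Suppose that $I$ contains such a support. Put small positive weights on the rest of $I$, offset them within the support, and rescale. This gives a point of $\mathcal P$ whose support is exactly $I$. The $k+1$ equations defining $\mathcal P$ are independent on $I$, so this point lies in the relative interior of a face of dimension $i=p-k-1$. Distinct sets $I$ give distinct faces.

The same argument shows that $\mathcal P$ has dimension $d=n-k-1$. Each vertex has exactly $k+1$ positive entries, and hence exactly $d$ zero entries. Thus $\mathcal P$ is simple, with at most $n$ facets. Pairing $j$ with $d-j$ in Lemma 1 bounds its number of $i$-faces by

$$2\sum_{j=\lceil d/2\rceil}^d\binom ji h_{d-j}\le2\sum_{j=\lceil d/2\rceil}^d\binom ji\binom{n-1-j}{k}.$$

The $j$th term on the right counts the $p$-subsets whose $(k+1)$st largest element is $j+1$. The sum therefore counts those with at least $k+1$ elements among the top $n-\lceil d/2\rceil=\lfloor(n+k+1)/2\rfloor$ indices. □

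**Proof of Proposition 1.** We first show that, for $k,p,n,I,Y$ as in Lemma 4 and any matrix $X$ with $n$ columns,

$$P\big(\delta(X\mathbb R_+^I)>k+5\sqrt p\big)\le4P(Y\ge k+1). \tag{9}$$

Suppose that the columns of $X$ are linearly independent. Let $\Gamma$ be an independent standard Gaussian matrix with $k$ rows. Almost surely, Lemma 4 applies to $A=\Gamma X$. Given $I$, the kernel of $\Gamma$ meets the $p$-dimensional space $X\mathbb R^I$ in a uniformly random subspace of codimension $k$. By Lemma 2, on the event in (9), the event in Lemma 4 has conditional probability at least $1/2$. This proves (9) for such $X$.

For general $X$, stack $X$ on top of $t$ times the identity to obtain a matrix $X_t$ with independent columns. The second formula in (8) and Fatou's lemma give $\delta(X\mathbb R^I_+)\le\liminf_{t\downarrow0}\delta(X_t\mathbb R^I_+)$. There are finitely many sets $I$, so (9) holds for $X$.

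Now let $p\to\infty$, $p/n\to q$, and $k=\lceil(1/(2-q)+\varepsilon)p\rceil$. If $k\ge p$, then $\delta\le k$ trivially. Otherwise,

$$k-EY\ge k-\frac{p(n+k+1)}{2n}\ge\frac{\varepsilon p}2-o(p),\qquad \operatorname{Var}Y\le p.$$

By Chebyshev's inequality, the right side of (9) tends to zero. Hence $\delta(X\mathbb R_+^I)\le p/(2-q)+o_P(p)$, uniformly in $X$.

It remains to include $H$. If $\varphi=1$, the bound $\delta(XW)\le N$ suffices. Otherwise, condition on $S\cap H$. The cone $XW$ is the orthogonal sum of two pieces. One is the span of the columns in $S\cap H$. The other is generated by the columns in $S\setminus H$ after projecting out that span.

Statistical dimensions add over orthogonal sums. The first piece contributes at most $|S\cap H|=\varphi N+o_P(N)$. The set $S\setminus H$ is conditionally uniform, with $p=(1-\varphi)N+o_P(N)$ elements out of $n=M-|H|$, so $p/n\to q$ in probability. The second piece therefore contributes at most $(1-\varphi)N/(2-q)+o_P(N)$. □

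### A.2 Sparsification

**Proof of Proposition 2.** The set $\mathcal P=\{Xv:v\ge0,\ \ell(v)=1\}$ is a polyhedron contained in $\mathcal C=X\mathbb R_+^p$, and it contains $x_0=Xw$. Put $\tau=d/(\varepsilon\sqrt T)$. Let $x$ be the projection of $\tau g$ onto $\mathcal P$, and let $F$ be the face whose relative interior contains $x$. Write $Q^2=E\|x\|^2$, which is finite.

By (8) and the Cauchy–Schwarz inequality, $E[g'x]\le\sqrt\delta\,Q$. The projection inequality $(\tau g-x)'(x_0-x)\le0$ reads

$$\|x\|^2\le\tau g'x+x'x_0-\tau g'x_0.$$

Taking expectations gives $Q\le\tau\sqrt\delta+d\le2d/\varepsilon$, because $\delta\le T$.

Projection onto $\mathcal P$ is Lipschitz. Near almost every point, it coincides with projection onto the affine hull of the corresponding face, so its divergence is the dimension of that face. Gaussian integration by parts, as in Meyer and Woodroofe (2000), yields

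$$E\dim F=\frac{E[g'x]}\tau\le\delta+\frac{\sqrt\delta\,d}{\tau}\le\delta+\varepsilon T.$$

Some realization of $g$ therefore satisfies

$$\dim F+\varepsilon T\,\frac{\|x\|^2}{(2d/\varepsilon)^2}\le\delta+2\varepsilon T.$$

For this realization, $\dim F\le\delta+2\varepsilon T$ and $\|x\|^2\le12d^2/\varepsilon^3$.

Choose $v\ge0$ with $\ell(v)=1$ and $Xv=x$ whose support $I$ is minimal. By minimality, $u\mapsto(Xu,\ell(u))$ is injective on $\mathbb R^I$. For all small $u\in\mathbb R^I$ with $\ell(u)=0$, both points $x\pm Xu$ lie in $\mathcal P$, and hence in $F$. Thus $|I|-1\le\dim F$. □

### A.3 The guarantee below the threshold

**Lemma 5.** *Suppose that Assumption 1 holds, $N\le2T$, $\varepsilon\in(0,1/2)$, and $\alpha\in(0,1)$. There is $s=s(\varepsilon,L,\alpha)>0$ such that the following holds for all large $T$ and each fixed $S$. With probability at least $1-\alpha$, every $v$ supported on at most $(1-\varepsilon)T$ assets of $S$ has $\hat\sigma(v)\ge s\,\sigma(v)$.*

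**Proof.** Let $k=\min(N,\lfloor(1-\varepsilon)T\rfloor)$, so that $N/k\le5$ for large $T$. Let $\Xi$ be the $T\times N$ matrix with rows $(R_{S,t}-\mu_S)'\Sigma_S^{-1/2}$, and let $J$ be the projection that demeans vectors in $\mathbb R^T$. For $u=\Sigma_S^{1/2}v$, we have $\sigma(v)=\|u\|$ and $\hat\sigma(v)=\|J\Xi u\|/\sqrt T$.

The squared Frobenius norm of $\Xi$ has mean $NT$. Hence the event $\Omega=\{\|\Xi\|_F^2\le2NT/\alpha\}$ has probability at least $1-\alpha/2$.

Fix $I\subset S$ with $|I|=k$, and let $\mathcal E=\Sigma_S^{1/2}\mathbb R^I$. Normalize volume on $\mathcal E$ so that its unit ball has volume one. For $s\le1/2$ and $A=1+\sqrt{20/\alpha}$, define

$$\mathcal D=\{x\in\mathcal E:\ \tfrac12\le\|x\|\le\tfrac32,\quad \|J\Xi x\|\le As\sqrt T\}.$$

Suppose that $\Omega$ holds and some unit vector $u\in\mathcal E$ has $\|J\Xi u\|<s\sqrt T$. For $\zeta$ uniform in the unit ball of $\mathcal E$, the mean of $\|\Xi\zeta\|^2$ is at most $\|\Xi\|_F^2/k\le10T/\alpha$. Thus $u+s\zeta\in\mathcal D$ for at least half of all $\zeta$, and

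$$\operatorname{vol}\mathcal D\ge s^k/2. \tag{10}$$

Next, fix $x\in\mathcal E$ with $\|x\|\ge1/2$, and put $y=\Xi x/\|x\|$. By Assumption 1, the vector $z=(y_t-y_1)_{t=2}^T$ has density at most $L^{T-1}$. The quadratic form $\|Jy\|^2=\|z\|^2-(\iota'z)^2/T$ has determinant $1/T$. The Euclidean unit ball in $\mathbb R^n$ has Lebesgue measure at most $(2\pi e/n)^{n/2}$. Therefore

$$P(x\in\mathcal D)\le P\big(\|Jy\|\le2As\sqrt T\big)\le(C_0ALs)^{T-1}$$

for an absolute constant $C_0$. By Fubini's theorem, $E\operatorname{vol}\mathcal D\le(3/2)^k(C_0ALs)^{T-1}$.

Apply Markov's inequality and sum over the at most $4^T$ sets $I$. The probability that (10) holds for some $I$ is at most

$$2\cdot4^T(3/2)^k(C_0AL)^{T-1}s^{T-1-k}\le C_1^T\,s^{\varepsilon T-1},$$

where $C_1$ depends only on $L$ and $\alpha$. This tends to zero once $C_1s^\varepsilon<1$. □

**Proof of Theorem 1.** Since $r<1$, we have $N\le2T$ for large $T$. Put $\varepsilon=(1-r)/5$. Let $X$ be the $T\times M$ matrix of demeaned returns divided by $\sqrt T$, so that $\|Xw\|=\hat\sigma(w)$.

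Apply Proposition 1 conditionally on the returns. Apply Lemma 5, with $\alpha/4$, conditionally on $S$. For large $T$, with probability at least $1-\alpha/2$, we have both $\delta(XW)\le(r+\varepsilon)T$ and the conclusion of Lemma 5.

On this event, take $w\in W$ with $\sigma(w)=1$, and take any $d>\hat\sigma(w)$. The vector $w$ lies in an orthant of $\mathbb R^S$ that is contained in $W$. After changing signs, apply Proposition 2 to this orthant with $\ell(v)=w'\Sigma v$.

The resulting $v$ has at most $(r+3\varepsilon)T+1\le(1-\varepsilon)T$ nonzero entries. Also, $\sigma(v)\ge\ell(v)=1$ by the Cauchy–Schwarz inequality. Hence

$$s\le\hat\sigma(v)\le4\varepsilon^{-3/2}d.$$

Thus $\hat\sigma\ge a\sigma$ on $W$, where $a=s\varepsilon^{3/2}/4$. This proves (4) and shows that both sample problems have solutions.

The two population optima $w^{\rm mvp}$ and $w^{\rm eff}$ depend only on $S$. Each satisfies $E[\hat\sigma^2(w)\mid S]\le\sigma^2(w)$. In addition, $D=\|\Sigma_S^{-1/2}(\hat\mu_S-\mu_S)\|$ has $ED^2=N/T\le2$. Put $C_2=\sqrt{8/\alpha}$. By Markov's inequality, with probability at least $1-\alpha/2$, we have $D\le C_2$ and $\hat\sigma\le C_2\sigma$ at both optima. Then

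$$\sigma^2(\hat w^{\rm mvp})\le a^{-2}\hat\sigma^2(\hat w^{\rm mvp})\le a^{-2}\hat\sigma^2(w^{\rm mvp})\le a^{-2}C_2^2\,v^*.$$

Because $W$ is a cone, $\hat w^{\rm eff}$ attains the largest sample Sharpe ratio $\hat\theta\ge0$. Comparison with $w^{\rm eff}$ gives $\hat\theta\ge(\theta^*-C_2)/C_2$. Finally, $SR(\hat w^{\rm eff})\ge a\hat\theta-D$, which proves (5). □

### A.4 The lower bound above the threshold

The construction uses blocks of $m$ assets that load on $k<m$ factors through an $m\times k$ matrix $V$. There are two types.

- A *shortable* block has $V_{ij}=i^j$. A set $I$ of its assets is *good* if $|I|\ge k+1$. We put $W_I=\mathbb R^I$.
- A *long-only* block has $V_{ij}=(-1)^i\,i^j$. A set $I$ is *good* if it contains indices $i_0<\dots<i_k$ of alternating parity. We put $W_I=\mathbb R_+^I$.

**Lemma 6.** *If $I$ is good, then $V'W_I=\mathbb R^k$, and some $u\in W_I$ has $V'u=0$ and $\iota'u>0$. Moreover, there is $a_0=a_0(m)>0$ such that*

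$$\|\Pi_{W_I}(t\iota+Vy)\|^2\ge a_0^2\,(t^2+\|y\|^2)\qquad\text{for all }t\ge0,\ y\in\mathbb R^k. \tag{11}$$

**Proof.** Take $i_0<\dots<i_k$ in $I$, with alternating parity in the long-only case. Set

$$z_l=\Big(i_l\prod_{l'\ne l}(i_l-i_{l'})\Big)^{-1}.$$

These numbers alternate in sign. Divided differences of order $k$ annihilate polynomials of lower degree, so $\sum_lz_li_l^j=0$ for $1\le j\le k$. Also $\sum_lz_l\ne0$, because a square Vandermonde matrix is nonsingular.

Let $u$ be supported on these indices, with entries $|z_l|$ in the long-only case and $z_l/\sum_{l'}z_{l'}$ in the shortable case. Then $V'u=0$ and $\iota'u>0$. The corresponding rows of $V$ have rank $k$. Thus every vector in $\mathbb R^k$ equals $V'x$ for some $x$ supported on these indices, and adding a large multiple of $u$ moves $x$ into $W_I$.

If the left side of (11) vanishes, then $w'(t\iota+Vy)\le0$ for all $w\in W_I$. Taking $w=u$ gives $t=0$, and $V'W_I=\mathbb R^k$ then gives $y=0$. Now (11) follows from homogeneity and compactness, since there are finitely many choices of $k$ and $I$. □

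**Lemma 7.** *Fix $\varepsilon\in(0,1)$. Let $k=\lfloor(1-\varepsilon)qm\rfloor$ for a shortable block, and $k=\lfloor(1-\varepsilon)qm/(2-q)\rfloor$ for a long-only block. Include each asset in $I$ independently with probability $q'$. The probability that $I$ is not good decays exponentially in $m$, uniformly for $q'$ near $q$.*

**Proof.** The shortable case is the binomial Chernoff bound. In the long-only case, extend the sampling to all positive integers. Start at zero and repeatedly move to the next included index of opposite parity. The steps are i.i.d. copies of $2Z-1$, where $Z$ is geometric with mean $1/q'$. For $q'$ near $q$ and large $m$, the sum of $k+1$ steps has mean at most $(1-\varepsilon/2)m$. By the Chernoff bound, it exceeds $m$ with exponentially small probability. □

The set $S$ has the law of an independent sample with $q'=N/M$, conditioned to have size $N$. That condition has probability at least $1/(M+1)$. Events whose probability is exponentially small in $M$ under independent sampling therefore remain negligible for $S$.

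**Proof of Theorem 2.**

*Step 1 (the market).* Choose $\varepsilon>0$ with $(1-\varepsilon)r>1+\varepsilon$. Divide $H$ into shortable blocks and its complement into long-only blocks, each of size $m$ and with $k$ as in Lemma 7. Let $n$ be the number of blocks. Let $B_0$ be the resulting block diagonal $M\times K$ loading matrix, with zero rows for the fewer than $2m$ leftover assets.

As $m$ grows, the limit of $K/T$ approaches $(1-\varepsilon)r$. Fix $m$ so large that $K\ge(1+\varepsilon)T$ for large $T$ and the probability in Lemma 7 is at most $1/(200m)$.

Call a block good if its intersection with $S$ is good, and bad otherwise. By Hoeffding's inequality and the remark above, with probability tending to one at most $n/(100m)$ blocks are bad. There are then $n_g\ge0.99n$ good blocks, and the bad blocks carry $K_b\le n/100$ factors.

Let $G$ be an independent $M\times K$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries. Since $K\le M$, we have $\|G\|\le3$ with probability tending to one. For a constant $\eta>0$ chosen in Step 2, put

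$$B=B_0+\eta G,\qquad \Sigma=\frac{BB'}{2\Lambda^2}+\frac1\kappa\,\mathrm{Id},$$

where $\Lambda$ is $3\eta$ plus the larger of the norms of the two block matrices $V$. When $\|G\|\le3$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. The distribution in the theorem is that of $\Sigma$ given this event. Conditioning changes probabilities by $o(1)$, so we work with unconditioned $G$.

*Step 2 (a permitted portfolio hedges every factor).* Let $e=\iota/\sqrt M$. For $y\in\mathbb R^K$, write $D(y)=\|\Pi_W(e+By)\|$. Split $y$ into its good and bad parts, $y_g$ and $y_b$.

Sum (11) over the good blocks and use the fact that $\Pi_W$ is 1-Lipschitz. With $a_1=a_0/(2\sqrt m)$, this gives

$$D(y)\ge a_1(1+\|y_g\|)-3\eta(\|y_g\|+\|y_b\|). \tag{12}$$

To control $y_b$, take the vector $u$ of Lemma 6 in each good block and scale it to unit length. Collect these vectors as the columns of an $M\times n_g$ matrix $U$. The columns are orthonormal, $U\mathbb R_+^{n_g}\subset W$, $U'B_0=0$, and $U'e\ge0$. Let $G_b$ contain the columns of $G$ that belong to bad blocks. By (8),

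$$D(y)\ge\eta\|(U'Gy)_+\|\ge\eta\|(U'G_by_b)_+\|-3\eta\|y_g\|,$$

where $(\cdot)_+$ is the coordinatewise positive part.

Given $S$, the matrix $\sqrt M\,U'G_b$ is standard Gaussian, of size $n_g\times K_b$. The nonnegative unit vectors in $\mathbb R^{n_g}$ have $\omega=(1+o(1))\sqrt{n_g/2}$. The unit sphere of $\mathbb R^{K_b}$ has $\omega\le\sqrt{K_b}$. The difference exceeds $0.6\sqrt n$ for large $T$, and $n/M\to1/m$. Put $a_2=1/(2\sqrt m)$. By Lemma 3, with probability tending to one,

$$D(y)\ge\eta\,(a_2\|y_b\|-3\|y_g\|)\qquad\text{for all }y. \tag{13}$$

If $K_b=0$, then (13) is immediate.

Use (13) to eliminate $\|y_b\|$ from (12):

$$(1+3/a_2)\,D(y)\ge a_1+\big(a_1-3\eta(1+3/a_2)\big)\|y_g\|.$$

We choose $\eta$ so that $3\eta(1+3/a_2)=a_1$. Then $D(y)\ge3\eta$ for every $y$. By (8) and the minimax theorem,

$$\max_{w\in W,\ \|w\|\le1}\ \inf_y\ w'(e+By)=\inf_yD(y)\ge3\eta.$$

The inner infimum is $-\infty$ unless $B'w=0$. Hence there is a portfolio $w^\circ$ with

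$$w^\circ\in W,\qquad\|w^\circ\|\le1,\qquad B'w^\circ=0,\qquad e'w^\circ\ge3\eta. \tag{14}$$

Its variance is at most $1/\kappa$. It follows that

$$v^*\le\frac1{9\eta^2\kappa M},\qquad\theta^*\ge3\eta\nu\sqrt\kappa. \tag{15}$$

*Step 3 (no rule finds such a hedge).* Write

$$R_t=\mu+\frac{Bf_t}{\sqrt2\,\Lambda}+\frac{\xi_t}{\sqrt\kappa},$$

with independent standard Gaussian vectors $f_t$ and $\xi_t$. Condition on $S$, the rule's own randomization, and $f_t$, $\xi_t$, and $Gf_t$ for all $t\le T$. This determines $\tilde w$.

Let the columns of $Q$ be an orthonormal basis for the orthogonal complement of $f_1,\dots,f_T$ in $\mathbb R^K$. Conditionally, $GQ$ still has i.i.d. $\mathcal N(0,1/M)$ entries. Thus $Q'B'\tilde w$ is Gaussian in $\mathbb R^{K-T}$, with covariance $\eta^2\|\tilde w\|^2/M$ times the identity.

By Anderson's inequality, $\|B'\tilde w\|^2$ stochastically dominates $\eta^2\|\tilde w\|^2\chi^2_{K-T}/M$. Moreover, $(K-T)/M\ge\varepsilon T/M\to\varepsilon q/c$. With probability tending to one, therefore,

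$$\sigma^2(\tilde w)\ge\frac{\|B'\tilde w\|^2}{2\Lambda^2}\ge b^2\|\tilde w\|^2,\qquad b^2=\frac{\eta^2\varepsilon q}{4\Lambda^2c}. \tag{16}$$

A fully invested portfolio has $\|\tilde w\|^2\ge1/M$, and every portfolio has $\mu'\tilde w\le\nu\|\tilde w\|$. Combining these facts with (15) and (16) gives (6) and (7). The constants $\eta$ and $b$ depend only on $(c,q,\varphi)$. □

### A.5 Gaussian constants

**Proof of Theorem 3.**

*Upper bound.* Let $\mathcal C=\Sigma^{1/2}W$. Proposition 1 gives $\delta(\mathcal C)\le(r+o_P(1))T$. By (8), the unit vectors of $\mathcal C$ have $\omega\le\sqrt{\delta(\mathcal C)}$.

The matrix $T\hat\Sigma$ is distributed as $\Sigma^{1/2}\Gamma'\Gamma\Sigma^{1/2}$, where $\Gamma$ is standard Gaussian with $T-1$ rows. Apply Lemma 3 with $\mathcal B$ equal to the unit sphere of $\mathbb R^{T-1}$. Also write $\hat\mu-\mu=\Sigma^{1/2}g/\sqrt T$, and note that $\|\Pi_{\mathcal C}g\|$ has variance at most one. Uniformly over $w\in W$, we obtain

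$$\hat\sigma(w)\ge(1-\sqrt r-o_P(1))\,\sigma(w),\qquad(\hat\mu-\mu)'w\le(\sqrt r+o_P(1))\,\sigma(w).$$

At each nonzero population optimum, $\hat\sigma/\sigma\to1$ and $(\hat\mu-\mu)'w/\sigma(w)\to0$ in probability. The distributions of these two ratios do not depend on the market. The comparisons at the end of the proof of Theorem 1 now give the variance bound and

$$SR(\hat w^{\rm eff})\ge(1-\sqrt r-o_P(1))\,\theta^*-\sqrt r-o_P(1).$$

This rearranges to the stated Sharpe ratio bound.

*Lower bound.* Fix $\gamma\in(0,1)$. Treat $H$ as one shortable block and its complement as one long-only block, with $k$ as in Lemma 7 for $\varepsilon=\gamma$. If either set has size $o(M)$, give it zero loadings and omit its block. The loading matrix $B_0$ has $K$ columns, with $K/T\to r'=(1-\gamma)r$. With probability tending to one, every block is good.

Draw $\beta\sim\mathcal N(0,\mathrm{Id}_K)$ and set

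$$R_t=B_0f_t+\rho\,\iota\,y_t+\tau\xi_t,\qquad y_t=\beta'f_t+z_t,$$

where $f_t$, $\xi_t$, and $z_t$ are independent and standard Gaussian. The positive numbers $\rho$ and $\tau$ will depend on $T$. Every fully invested portfolio has

$$\sigma^2(w)=\|B_0'w+\rho\beta\|^2+\rho^2+\tau^2\|w\|^2.$$

When the blocks are good, Lemma 6 supplies $u,x\in W$ with $\iota'u=1$, $B_0'u=0$, and $B_0'x=-\beta$. These vectors depend only on $(S,\beta)$. If $\rho\,\iota'x\le1$, then $w=\rho x+(1-\rho\,\iota'x)u$ is permitted and fully invested, with variance $\rho^2+\tau^2\|w\|^2$. Choosing first $\rho$ and then $\tau$ small enough for each $T$ gives $v^*\le\rho^2(1+o_P(1))$.

Now condition on $S$, the rule's randomization, and all $f_t$, $y_t$, and $\xi_t$. The posterior of $\beta$ is Gaussian with covariance $\Psi=(\mathrm{Id}+\sum_tf_tf_t')^{-1}$. The Marchenko–Pastur law and the convergence of the smallest Wishart eigenvalue (Bai and Silverstein, 2010) give $\operatorname{tr}\Psi\to r'/(1-r')$ in probability and $\|\Psi\|=O_P(1/T)$.

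The squared distance from $\beta$ to its posterior mean has conditional mean $\operatorname{tr}\Psi$ and conditional variance $2\operatorname{tr}\Psi^2=O_P(1/T)$. By Anderson's inequality, its distance to $-B_0'\tilde w/\rho$ is stochastically at least as large. Hence

$$\sigma^2(\tilde w)\ge\rho^2\left(1+\frac{r'}{1-r'}-o_P(1)\right)=\rho^2\left(\frac1{1-r'}-o_P(1)\right).$$

Taking $\gamma$ small completes the proof. □

### A.6 Short-sale allowances

**Proof of Theorem 4.** If $c<1$, then (4) with every asset shortable holds for all portfolios on $S$. The deduction of (5) from (4) applies unchanged to the new cone.

Now let $c>1$. Choose $\varphi<1$ so close to one that (3) exceeds one, and carry out the construction of Theorem 2 with an auxiliary set $H$ of that density. Take $m>1/(1-\varphi)$, so that a fixed positive fraction of all blocks are both good and long-only.

In Step 2, replace $e$ by the indicator vector of the complement of $H$, divided by $\sqrt M$. Inequality (12) holds with a smaller constant $a_1>0$, by using $t=0$ in (11) for the shortable blocks. We still have $U'e\ge0$, so (13) is unchanged. With $\eta$ chosen accordingly, (14) gives $w^\circ$ supported on $S$, nonnegative outside $H$, and satisfying

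$$\|w^\circ\|\le1,\qquad B'w^\circ=0,\qquad\sum_{i\notin H}w_i^\circ\ge3\eta\sqrt M.$$

Choose $\rho\in(0,1)$ with $3\eta/\rho-1\ge1/\lambda$. Let $\Delta$ be diagonal, with entries $1$ on $H$ and $\rho$ elsewhere. Replace $B$ by $\Delta B$ in the definition of $\Sigma$. The eigenvalues remain in $[1/\kappa,1]$.

The portfolio $w=\Delta^{-1}w^\circ$ has no factor exposure, and $\|w\|\le1/\rho$. Its short positions total at most $\sqrt M$, while $\iota'w\ge(3\eta/\rho-1)\sqrt M\ge\sqrt M/\lambda$. It is therefore permitted, and

$$v^*\le\frac{\lambda^2}{\rho^2\kappa M},\qquad\theta^*\ge\frac{\rho\,\nu\sqrt\kappa}{\lambda}.$$

Step 3, applied to $\Delta\tilde w$, gives $\sigma(\tilde w)\ge b\rho\|\tilde w\|$ with probability tending to one. Inequalities (6) and (7) follow as before. □
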